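# Learning to Compete with Every Prediction, Instance by Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

An online algorithm with predictions can abandon bad advice, so on each instance it pays roughly the minimum over its predictors and a worst-case fallback. This minimum is non-convex, which has kept it out of reach of general methods for learning predictions. We show how to compete with it in polynomial time, for every metrical task system and on adversarial sequences of instances, although optimizing it is NP-hard to approximate. Our algorithm (1) takes a matrix of pseudo-moments as its prediction and returns a linear certificate of its excess cost, and (2) learns the matrix from these certificates. Given $m$ features and $m^h$ instances, for any fixed integer $h$, it is $(1+\varepsilon)$-competitive with the per-instance best of any $k$ linear predictors chosen in hindsight and any given fallback. On a fixed metric the average additive cost per instance is $O(k^{1/h}/\varepsilon)$, however long the instances are. Assuming hardness of planted constraint satisfaction, this is optimal for polynomial-time learners until they have seen $m^{h+1-o(1)}$ instances.

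## 1 Introduction

Algorithms with predictions use learned advice to improve on worst-case guarantees [26]. For online problems, a typical bound on the cost of instance $t$ is

$$\min\{f(\lambda)F_t(X),\ g_t(\lambda)\}. \tag{1}$$

Here $F_t(X)$ is the cost of trusting predictor $X$, the factor $f(\lambda)\ge1$ is the price of caution, and $g_t(\lambda)$ is a worst-case guarantee. The parameter $\lambda$ trades consistency for robustness. With a *portfolio* of $k$ predictors [3, 14], $F_t(X)$ becomes $\min_{i\le k}F_t(X^i)$. These minima are what make a predictor valuable when it is right on only some instances.

Khodak, Balcan, Talwalkar, and Vassilvitskii [22] showed that predictions can be obtained by running online learning on upper bounds on the cost. Their efficient high-dimensional learners use convex bounds, which drop the minimum and favor the predictor that is best on average. That predictor can be useless even when another is perfect on half of the instances. They learn the predictor together with the trade-off only for ski-rental, and leave the general case open.

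We address this question for all metrical task systems (MTS), a class that contains their page migration application. The idea is to avoid ever choosing a predictor:

1. Design an online algorithm whose advice is a *norm* on the space of predictors, and whose excess cost over every predictor is bounded by one linear certificate.
2. Learn the norm online so that no predictor is strongly correlated with many certificates.

Let $C_t$ be the resulting expected cost on instance $t$, for a metric with $N$ states and diameter $\Delta$. Our main result, Theorem 3.5, is that every linear predictor $X$ over $m$ features satisfies

$$\sum_{t=1}^T\big(C_t-(1+\varepsilon)F_t(X)\big)_+^h\ \le\ \Big(\frac{140\,hN\Delta}{\varepsilon}\Big)^h\,(T+m^h). \tag{2}$$

The integer $h\ge1$ is a parameter, and the running time is $(Nm)^{O(h)}$ times a polynomial in the input length. The positive part is *inside* the sum. Unlike in a regret bound, gains on instances where $X$ is bad cannot offset losses on instances where it is good.

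**Table 1:** Competing with the per-instance best of $k$ predictors on $T$ instances of length $n$. All MTS rows have ratio $1+\varepsilon$.

| Method | Problem | Predictors | Average additive cost | Time |
|---|---|---|---|---|
| Blum and Burch [4] | MTS | given | $O(\Delta\log(2k)/\varepsilon)$ | polynomial |
| [4] on all 0/1 portfolios and assignments | MTS | learned, $T\ge km\log N$ | $O(\Delta\log(2k)/\varepsilon)$ | exponential |
| Herbster et al. [19] | binary labels, no movement | learned, $T\ge m$ | $\tilde O(\sqrt{kn})$ | polynomial |
| **Corollary 4.1**, fixed $h$ | MTS | learned, $T\ge m^h$ | $O(N\Delta k^{1/h}/\varepsilon)$ | polynomial |
| **Corollary 4.1**, $h=\lceil\log_2 2k\rceil$ | MTS | learned, $T\ge m^h$ | $O(N\Delta\log(2k)/\varepsilon)$ | quasi-polynomial |

Our contributions are as follows.

1. **Instance-wise guarantees:** We prove (2) for adversarial sequences and a high-probability version for i.i.d. instances. Neither bound depends on the instance length, the size of the costs, or the aspect ratio of the metric.
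2. **Robustness and portfolios:** One learner competes with (1) for every $X$ and $\lambda$, and with portfolios of every size, while remaining robust on each instance.
3. **Computational limits:** A learner that commits to a predictor cannot do this efficiently unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Under an average-case hypothesis, our trade-off between additive cost and number of instances is tight for all efficient learners.

## 2 Related work

Action predictions for MTS are due to Antoniadis et al. [2], and there are several methods for combining *given* predictors [3, 4]. Eliáš et al. [15] learn within an instance from an explicit class of hypotheses. Dinitz et al. [14] learn portfolios for matching and scheduling from i.i.d. samples, using constant-factor approximations to $k$-median. Blum and Srinivas [5] compete with $k$ warm starts, losing factors that grow with $k$. For MTS, Coester et al. [9] learn a single dual prediction from i.i.d. instances and add robustness afterwards. Coester and Tudose [8] learn near-optimal policies for i.i.d. or observably Markov requests. We know of no earlier polynomial-time learner for general MTS that approaches ratio one against the per-instance minimum, even for one unknown predictor and one fallback.

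Learning a regularizer across tasks comes from meta-learning [12, 21]. Semidefinite relaxations have been used for improper online prediction by Hazan et al. [18], Rakhlin and Sridharan [27], and Christiano [7], from whom we take the log-determinant regularizer on pseudo-moments. The closest result is that of Herbster et al. [19], who compete efficiently with $k$ recurring kernel hypotheses in binary prediction. Their setting has no movement costs, and their regret grows with the instance length.

The trade-off between moment degree and a root of $k$ is familiar from clustering and list-decodable estimation [13, 25] and from mixed regression [23]. Those results make distributional assumptions, which (2) does not. Our movement rule resembles the work function algorithm. Its use of a transport potential with a small reserve of mass is inspired by Cosson and Massoulié [10]. Deriving trade-offs between time and samples from random constraint satisfaction follows Daniely et al. [11].

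## 3 Framework and application to metrical task systems

**Metrical task systems:** Fix a metric $d$ on $[N]$ with diameter $\Delta$ [6]. An instance has a start state and at most $n$ steps. Step $j$ reveals a cost vector $c_j\in[0,\infty]^N$ with at least one finite entry, and a feature vector $f_j$ in the probability simplex $\triangle_m$. The algorithm then moves to a state $v$, paying the distance moved plus $c_j(v)$. Each instance is fixed before the algorithm draws its random bits for it. We write $W$ for the earthmover distance on $\triangle_N$. Algorithms and proofs are scaled so that $\Delta=1$.

**Predictors:** A *predictor* is a matrix $X\in\mathbb R^{N\times m}$ with columns in $\triangle_N$. It suggests the state distribution $x_j=Xf_j$. This is the parameterization of [22, Appendix C.2], applied to states rather than requests. Features may encode side information, recent requests, or the states of other algorithms. Taking $f_j=e_j$ gives all fixed trajectories.

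As in [2], following a suggestion may include a round trip to a cheaper state. With $x_0$ the point mass at the start state, define

$$\tilde c_j(v)=\min_w\{c_j(w)+2d(v,w)\},\qquad F(X)=\sum_j\Big(W(x_{j-1},x_j)+\langle\tilde c_j,x_j\rangle\Big).$$

Thus $F(X)$ is at most the cost of following $X$ blindly. By the triangle inequality it is also at most $\mathrm{OPT}+4\sum_jW(x_j,o_j)$ for any optimal trajectory $o$.

Fix $\varepsilon\in(0,1]$ and an integer $h\ge1$. If an algorithm has expected cost $C$ on an instance, its *excess* over $X$ is

$$R(X)=\big(C-(1+\varepsilon)F(X)\big)_+.$$

**Step 1 - Upper bound:** A prior over predictors would be natural advice, but priors are hard to optimize over. We keep only a relaxation of their moments.

For $G\in\mathbb R^{N\times m}$ let $u(G)=\operatorname{vec}(G)^{\otimes h}$. Let $Y$ be an $N\times m$ matrix of indeterminates. Consider linear functionals $\tilde{\mathbb E}$ on homogeneous polynomials of degree $2h$ in $Y$ that are nonnegative on squares and satisfy

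$$\tilde{\mathbb E}\|Ye_i\|_2^{2h}\le1\quad(i\in[m]),\qquad\tilde{\mathbb E}\|Y\|_F^{2h}\le m^h.$$

Let $\mathcal M$ be the set of their moment matrices $M=\tilde{\mathbb E}[u(Y)u(Y)^\top]$. It is compact and convex, with a semidefinite description of size $(Nm)^{O(h)}$. Its members are positive semidefinite with trace at most $m^h$. It contains $u(X)u(X)^\top$ for every predictor $X$. For $M\in\mathcal M$ set

$$\|G\|_M^{2h}=u(G)^\top(I+M)u(G)=\|G\|_F^{2h}+\tilde{\mathbb E}\langle G,Y\rangle^{2h}.$$

The following properties are proved in Appendix A.1.

**Claim 3.1.** *The function $\|\cdot\|_M$ is a norm with continuously differentiable square. For all vectors $g,f$ and matrices $G,E$,*

$$\|gf^\top\|_M\le\sqrt2\,\|g\|_2\|f\|_1,\qquad\|G+E\|_M^2\le\|G\|_M^2+\langle\nabla\|G\|_M^2,E\rangle+2h\|E\|_M^2.$$

Mirror descent with this norm would lose a little on every step, even against a predictor that pays nothing. To get a competitive ratio, the algorithm must ignore small fluctuations and put exactly zero mass on states it has learned to avoid. Set

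$$\alpha=\frac\varepsilon4,\qquad\tau=\frac\alpha N,\qquad\eta=\frac\tau{32h},\qquad S=2n^3,\qquad\Psi(G)=\eta\|G\|_M^2.$$

Let $\Pi$ be the orthogonal projection onto vectors in $\mathbb R^N$ with sum zero. The set of *prices* is

$$\mathcal P=\Big\{p\in\mathbb R^N:\ \sum_vp_v=0,\ \ p_w-p_v\le d(v,w)\ \ \forall v,w\Big\}\subseteq[-1,1]^N.$$

For a matrix $H$, a feature vector $f$, and a state distribution $a$, define the potential

$$Q(H,f,a)=\max_{p\in\mathcal P}J(p),\qquad J(p)=\Psi(H+pf^\top)-\langle p,a\rangle-\frac\tau2\|p\|_2^2.$$

Since $4h\eta<\tau/2$, Claim 3.1 shows that $J$ is strongly concave. Also, $Q$ is convex in $a$, being a maximum of affine functions.

We split step $j$ into $2S$ *substeps* $(f,f',c)$, each consisting of a current feature, a next feature, and a cost.

- In the first $S$ substeps, $c=0$ and the feature moves from $f_{j-1}$ to $f_j$ in equal increments, with $f_0=f_1$.
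- In the last $S$ substeps, $f=f'=f_j$ and $c=(\tilde c_j-\min_v\tilde c_j(v)\mathbf 1)/S$.

In all cases $\|f'-f\|_1\le2/S$ and $c\in[0,2/S]^N$.

> **Algorithm 1:** MTS with prediction $M\in\mathcal M$.
>
> Initialize $H=0$ and $a=x_0$. For each substep $(f,f',c)$:
>
> 1. Replace $a$ by a minimizer over $a'\in\triangle_N$ of $Q(H,f,a')+(1-\alpha)W(a,a')$.
> 2. Let $p$ attain $Q(H,f,a)$. Set $y=\Pi\,\nabla\Psi(H+pf^\top)f$ and $z=y+\frac{1+\alpha}N\mathbf 1$.
> 3. Set $b_v=c_v$ if $z_v>0$, and $b_v=0$ otherwise.
> 4. Update $H\leftarrow H-p(f'-f)^\top-(\Pi b)f^\top$.
>
> Return the certificate $\hat H=H/\|H\|_M$, or $0$ if $H=0$.

To act, the algorithm keeps a random virtual state with law $a$, updated by optimal couplings. In step $j$ it takes the virtual state $v$ with smallest $\tilde c_j(v)$ among the last $S$ substeps. It then serves $c_j$ from the state $w$ attaining the minimum in the definition of $\tilde c_j(v)$. Let $\sigma=\sum_j\min_v\tilde c_j(v)$, and let $a^-$ be the distribution before line 1. The triangle inequality gives

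$$C-\sigma\le\sum_{\text{substeps}}\big(W(a^-,a)+\langle c,a\rangle\big). \tag{3}$$

The key property of the movement rule is that the signed vector $z$ dominates $a$.

**Claim 3.2.** *After line 2, $a_v\le(z_v)_+$ for every state $v$.*

*Proof.* Optimality of $p$ gives multipliers $\phi_{vw}\ge0$, supported on pairs with $p_w-p_v=d(v,w)$, such that

$$\Pi\nabla J(p)=y-a+\tfrac1N\mathbf 1-\tau p=\sum_{v,w}\phi_{vw}(e_w-e_v). \tag{4}$$

Since $-\tau p_v\le\alpha/N$, coordinate $v$ yields $a_v\le z_v+\sum_w\phi_{vw}$.

Suppose $\theta=a_v-(z_v)_+>0$. Then $\theta\le a_v$ and $\theta\le\sum_w\phi_{vw}$. Choose $0\le\phi'_w\le\phi_{vw}$ with sum $\theta$, and put

$$a'=a+\sum_w\phi'_w(e_w-e_v)\in\triangle_N,\qquad\ell=\sum_w\phi'_wd(v,w)>0.$$

Condition (4) holds for $a'$ with the same $p$ and the multipliers $\phi_{vw}-\phi'_w$. By concavity, $p$ also attains $Q(H,f,a')$, so

$$Q(H,f,a')=Q(H,f,a)-\langle p,a'-a\rangle=Q(H,f,a)-\ell.$$

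As $W(a,a')\le\ell$, replacing $a$ by $a'$ improves the objective in line 1 by at least $\alpha\ell$, a contradiction. ∎

**Lemma 3.3.** *The final matrix $H$ of Algorithm 1 satisfies, for every predictor $X$,*

$$(1-\alpha)C\le(1+\alpha)\big(F(X)+\langle H,X\rangle\big)-\eta\|H\|_M^2+2.$$

*Proof.* Write $\bar b=\frac1N\sum_vb_v$, and let $\beta$ be the sum of $\bar b$ over all substeps. We compare both costs to $\beta$.

*The predictor's cost.* Since $Xf\in\triangle_N$, line 4 gives

$$-\langle H,X\rangle=\sum_{\text{substeps}}\big(\langle p,X(f'-f)\rangle+\langle b,Xf\rangle-\bar b\big)\le F(X)-\sigma-\beta. \tag{5}$$

The inequality uses $\langle p,x_j-x_{j-1}\rangle\le W(x_{j-1},x_j)$ for $p\in\mathcal P$, and $b\le c$.

*The change in potential.* Fix a substep. Let $H,H'$ be the matrices before and after line 4, and put $G=H+pf^\top$ and $g=\nabla\Psi(G)(f'-f)$. For any $p+q\in\mathcal P$,

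$$H'+(p+q)f'^\top=G+E,\qquad E=qf'^\top-(\Pi b)f^\top.$$

Claim 3.1 gives $2h\eta\|E\|_M^2\le\frac\tau4(\|q\|_2^2+\|b\|_2^2)$. Hence the objective defining $Q(H',f',a)$, evaluated at $p+q$, is at most

$$Q(H,f,a)+\langle\nabla J(p),q\rangle-\langle b,y\rangle+\langle g,q\rangle-\frac\tau4\|q\|_2^2+\frac\tau4\|b\|_2^2.$$

Optimality of $p$ gives $\langle\nabla J(p),q\rangle\le0$. Maximizing the remaining terms over $q$,

$$Q(H',f',a)\le Q(H,f,a)-\langle b,y\rangle+\frac{\|g\|_2^2}\tau+\frac\tau4\|b\|_2^2. \tag{6}$$

Summing the sizes of all updates, with $\|p\|_2\le\sqrt N$ and $\|b\|_2\le2\sqrt N/S$, shows that $\|G\|_M\le4n\sqrt{2N}$. For any unit vector $q$ we therefore have

$$\langle g,q\rangle\le2\eta\|G\|_M\,\|q(f'-f)^\top\|_M\le\frac{32\eta n\sqrt N}S\le\frac{\tau n\sqrt N}S.$$

So the last two terms of (6) add up to at most $2\alpha n^2/S^2$. Over at most $2nS$ substeps they total at most $2\alpha\le1/2$.

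*The algorithm's cost.* Line 1 and Claim 3.2 give, respectively,

$$(1-\alpha)W(a^-,a)+Q(H,f,a)\le Q(H,f,a^-),$$

$$\langle c,a\rangle\le\langle b,z\rangle=\langle b,y\rangle+(1+\alpha)\bar b.$$

Add these to (6) and telescope. The initial potential is at most $1$, because $\Psi(pf^\top)\le2\eta\|p\|_2^2\le\frac\tau2\|p\|_2^2$. The final potential is at least $\Psi(H)$, by taking $p=0$. With (3) we get

$$(1-\alpha)(C-\sigma)\le(1+\alpha)\beta-\Psi(H)+3/2.$$

Substituting (5) and using $\sigma\ge0$ finishes the proof. ∎

**Step 2 - Online learning:** By Lemma 3.3, a predictor can beat the algorithm by a large margin only if it is correlated with the certificate. We choose $M$ so that this is rare. With $u_s=u(\hat H_s)$ for the certificate of instance $s$, use

$$M_t\in\arg\max_{M\in\mathcal M}\ \frac12\sum_{s<t}u_s^\top Mu_s+\ln\det(I+M). \tag{7}$$

**Lemma 3.4.** *Under (7), every predictor $X$ satisfies $\sum_{t=1}^T\langle\hat H_t,X\rangle^{2h}\le2(T+m^h)$.*

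*Proof.* Let $V_t$ be the maximum in (7). Then $V_1\le\max_{M\in\mathcal M}\operatorname{Tr}M\le m^h$. Taking $M=u(X)u(X)^\top$ shows that $V_{T+1}\ge\frac12\sum_t\langle\hat H_t,X\rangle^{2h}$. It thus suffices to prove $V_{t+1}-V_t\le1$.

Let $P=I+M_t$, $P'=I+M_{t+1}$, and $D=P^{-1}-\frac12u_tu_t^\top$. Normalization of the certificate gives $u_t^\top Pu_t\le1$, so $D\succ0$. First-order optimality of $M_t$ gives

$$\frac12\sum_{s<t}u_s^\top(M_{t+1}-M_t)u_s\le\operatorname{Tr}(I-P^{-1}P').$$

Also $u_t^\top M_{t+1}u_t\le u_t^\top P'u_t$. Using $\ln\det(DP')\le\operatorname{Tr}(DP'-I)$, we conclude that

$$V_{t+1}-V_t\le\operatorname{Tr}(I-DP')+\ln\frac{\det P'}{\det P}\le-\ln\det(DP)=-\ln\Big(1-\frac12u_t^\top Pu_t\Big)\le\ln2.\qquad∎$$

Combining the two steps gives the main result.

**Theorem 3.5.** *Consider any MTS with $N$ states, diameter $\Delta$, and $m$ features, and let $B=140\,hN\Delta/\varepsilon$.*

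1. *For any $M\in\mathcal M$, any instance, and every predictor $X$, Algorithm 1 has excess*
$$R(X)\le\Delta\Big(\frac{67hN}\varepsilon\langle\hat H,X\rangle^2+3\Big).$$
2. *Let $\delta\in(0,1)$, and run (7) on $T\ge m^h(1+h\ln(Nm)+\ln\frac1\delta)$ i.i.d. instances from any distribution. On a fresh instance, run Algorithm 1 with a uniformly random member of $M_1,\dots,M_T$. With probability at least $1-\delta$ over the sample, all predictors $X$ simultaneously satisfy*
$$\mathbb E\,R(X)^h\le(4B)^h.$$
3. *On any adversarial sequence of instances, Algorithm 1 with predictions (7) satisfies, for every $T$ and every predictor $X$,*
$$\sum_{t=1}^TR_t(X)^h\le B^h(T+m^h).$$

*The running time is $(Nm)^{O(h)}$ times a polynomial in $n$ and the input length.*

*Proof.* For the first result, Lemma 3.3 and $\frac{1+\alpha}{1-\alpha}\le1+\varepsilon$ give

$$(1-\alpha)R(X)\le2+\max_{r\in\mathbb R}\big\{(1+\alpha)r\langle\hat H,X\rangle-\eta r^2\big\}=2+\frac{(1+\alpha)^2}{4\eta}\langle\hat H,X\rangle^2.$$

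Now use $\frac1{4\eta}=\frac{32hN}\varepsilon$ and $\frac{(1+\alpha)^2}{1-\alpha}\le\frac{25}{12}$.

For the third, Minkowski's inequality and Lemma 3.4 yield

$$\Big(\sum_tR_t(X)^h\Big)^{1/h}\le\frac{67hN}\varepsilon\big(2(T+m^h)\big)^{1/h}+3T^{1/h}\le B(T+m^h)^{1/h}.$$

The second is an online-to-batch conversion, given in Appendix A.2. The running time is verified in Appendix A.3. ∎

## 4 Learning portfolios and robustness together

We use the following theorem of Blum and Burch [4], in the form stated in [2]. For $\varepsilon<1/2$, two online MTS algorithms can be combined into one whose expected cost is at most $1+\varepsilon$ times the smaller of their costs, plus $O(\Delta/\varepsilon)$.

**Corollary 4.1.** *Let $A$ be any online algorithm, with expected cost $A_t$ on instance $t$. There is a learner, with the running time of Theorem 3.5 plus that of $A$, whose expected costs $C'_t$ satisfy the following.*

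1. *On every instance, $C'_t\le(1+\varepsilon)A_t+O(\Delta/\varepsilon)$.*
2. *For all $T$, all $k$, and all predictors $X^1,\dots,X^k$,*
$$\sum_{t=1}^TC'_t\le(1+\varepsilon)\sum_{t=1}^T\min\{A_t,F_t(X^1),\dots,F_t(X^k)\}+O\Big(\frac{hN\Delta k^{1/h}}\varepsilon\Big)\big(T+mT^{1-1/h}\big).$$

*Proof.* Simulate the learner of Theorem 3.5 and combine it with $A$ on each instance, using $\varepsilon/3$ in both places. The first result is immediate.

For the second, the simulated learner has $C_t\le(1+\varepsilon/3)\min_iF_t(X^i)+\max_iR_t(X^i)$. Hölder's inequality gives

$$\sum_t\max_iR_t(X^i)\le T^{1-1/h}\Big(\sum_i\sum_tR_t(X^i)^h\Big)^{1/h}\le3Bk^{1/h}\big(T+mT^{1-1/h}\big).$$

Finally, $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

The learner does not need to know $k$. For $h=1$ its total additive cost is $O(kN\Delta(T+m)/\varepsilon)$.

**Robustness-consistency trade-offs:** Let $A$ be $\gamma$-competitive. Any bound of the form (1) with $f\ge1$ and $g_t\ge\gamma\,\mathrm{OPT}_t$ is at least $\min\{F_t(X),\gamma\,\mathrm{OPT}_t\}$. So with $h=k=1$ and $T\ge m$,

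$$\frac1T\sum_tC'_t\le(1+\varepsilon)\min_X\frac1T\sum_t\inf_\lambda\min\{f(\lambda)F_t(X),g_t(\lambda)\}+O\Big(\frac{N\Delta}\varepsilon\Big),$$

plus $1+\varepsilon$ times the additive constant of $A$, if it has one. Up to the factor $1+\varepsilon$ and the additive term, this is the simultaneous guarantee sought in [22]. The benchmark may even choose $\lambda$ separately for each instance.

**Page migration:** This is the MTS whose metric is the network distance scaled by the page size, and whose costs are distances to the requests. The method of Indyk et al. [20] follows a trajectory computed from a predicted request sequence. With $f_j=e_j$ every such trajectory is a predictor. After $n$ instances, Corollary 4.1 therefore competes with the true cost of the best $k$ predicted sequences, without assuming anything about how their errors are spread.

## 5 Computational limits of learning predictions

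Our lower bounds use the uniform metric on three states $\{-1,0,+1\}$, with start state $0$ and one-hot features called *contexts*. A *query* with context $i$ and answer $s\in\{\pm1\}$ consists of three steps, in which unspecified costs are zero.

1. The context is $i$, and state $0$ has infinite cost. The algorithm's state is its *guess*.
2. The context is $i$, state $0$ has infinite cost, and state $-s$ has cost $1$.
3. The context is a reserved one, and both nonzero states have infinite cost.

On $L$ queries, any algorithm pays at least $2L$ plus its number of wrong guesses. A table of guesses indexed by context defines a predictor, which returns to $0$ on the reserved context and pays exactly this amount.

An additive term is unavoidable even when the predictors are known. On $L$ uniformly random answers, every algorithm pays at least $5L/2$ in expectation. By Khintchine's inequality, the better of the two constant tables pays at most $5L/2-\sqrt{L/8}$ in expectation. For small $\varepsilon$, taking $L=\lfloor1/(200\varepsilon^2)\rfloor$ forces additive cost $\Omega(1/\varepsilon)$ per instance.

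**Committing to a predictor:** Applying the framework of [22] directly would mean choosing $X_t$ before instance $t$ and suffering $U_t(X_t)=\min\{F_t(X_t),A_t\}$. This is intractable (proof in Appendix A.4).

**Theorem 5.1.** *Let $A$ guess uniformly at random. There is a constant $\varepsilon_0>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time learner of this kind guarantees*

$$\mathbb E\sum_tU_t(X_t)\le(1+\varepsilon_0)\min_X\sum_tU_t(X)+O(T)+\operatorname{poly}(m,n)\,T^{1-\Omega(1)}.$$

**Arbitrary efficient learners:** Let $\mathcal C$ be a distribution on $\{\pm1\}^r$, and let $x\in\{\pm1\}^\ell$ be a uniformly random secret. A *planted sample* consists of a uniformly random tuple $(j_1,\dots,j_r)$ of distinct indices and the bits $y_a=x_{j_a}w_a\nu_a$ for $a\in[r]$. Here $w\sim\mathcal C$, and the $\nu_a$ are independent signs with mean $1/2$. A *null sample* has uniform bits instead.

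**Hypothesis (noisy planted CSP).** *Fix $r$, $q$, $\delta>0$, and a $q$-wise uniform $\mathcal C$. Given $\ell^{(q+1)/2-\delta}$ samples, every randomized polynomial-time test distinguishes planted from null samples with advantage $o(1)$ as $\ell\to\infty$.*

This hypothesis is unproved. Its threshold is the one established for statistical algorithms [16] and for sum-of-squares refutation [24].

**Theorem 5.2.** *Assume the hypothesis, and fix $h\ge1$ and $\delta\in(0,1]$. For infinitely many $k$, with $\varepsilon=1/(100\sqrt{k/2})$, no polynomial-time learner on the three-point metric guarantees*

$$\sum_{t=1}^TC_t\le(1+\varepsilon)\min_{X^1,\dots,X^k}\sum_{t=1}^T\min_iF_t(X^i)+10^{-4}\,\frac{k^{1/h}}\varepsilon\,T$$

*for all large $m$ and all sequences of $T=\lceil m^{h+1-\delta}\rceil$ instances.*

The proof is in Appendix A.5. For fixed $h$, the coefficient $k^{1/h}$ in Corollary 4.1 is thus optimal up to a constant throughout the range $m^h\le T\le m^{h+1-\delta}$. At $T=m^{h+1}$ our next algorithm improves it to $k^{1/(h+1)}$. The hard instances use only 0/1 predictors, for which exponential time achieves $\log k$ (Table 1), so the obstacle is computational.

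## 6 Conclusion and future work

For metrical task systems, one can efficiently compete with the best robust portfolio of predictors without ever finding it. This required designing the prediction and the algorithm together, a direction proposed in [22].

The main limitation is the factor $N$ in the additive term, which we have not shown to be necessary. Because of it, the guarantee is informative only when instances cost much more than $N\Delta$. It does not subsume the ski-rental results of [22]. It also gives no polynomial bounds for caching or server problems, whose state spaces are exponential. Removing the factor $N$, and finding an analogue of Claim 3.2 for those problems, are natural next steps.

## References

[1] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

[2] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Online metric algorithms with untrusted predictions. *ACM Trans. Algorithms*, 2023.

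[3] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Mixing predictions for online metric algorithms. *ICML*, 2023.

[4] A. Blum, C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.

[5] A. Blum, V. Srinivas. Competitive strategies to use "warm start" algorithms with predictions. *SODA*, 2025.

[6] A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. *J. ACM*, 1992.

[7] P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014.

[8] C. Coester, A. Tudose. Markov metrical task systems. arXiv:2611.37867, 2026.

[9] C. Coester, A. Tudose, A. Turoczy. Learning-augmented online minimization with dual predictions. *ICML*, 2026.

[10] R. Cosson, L. Massoulié. Barely random algorithms and collective metrical task systems. *NeurIPS*, 2024.

[11] A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*, 2013.

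[12] G. Denevi, D. Stamos, C. Ciliberto, M. Pontil. Online-within-online meta-learning. *NeurIPS*, 2019.

[13] I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.

[14] M. Dinitz, S. Im, T. Lavastida, B. Moseley, S. Vassilvitskii. Algorithms with prediction portfolios. *NeurIPS*, 2022.

[15] M. Eliáš, H. Kaplan, Y. Mansour, S. Moran. Learning-augmented algorithms with explicit predictors. arXiv:2403.07413, 2024.

[16] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.

[17] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

[18] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

[19] M. Herbster, S. Pasteris, L. Tse. Online multitask learning with long-term memory. *NeurIPS*, 2020.

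[20] P. Indyk, F. Mallmann-Trenn, S. Mitrović, R. Rubinfeld. Online page migration with ML advice. *AISTATS*, 2022.

[21] M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. *NeurIPS*, 2019.

[22] M. Khodak, M.-F. Balcan, A. Talwalkar, S. Vassilvitskii. Learning predictions for algorithms with predictions. *NeurIPS*, 2022.

[23] W. Kong, R. Somani, S. Kakade, S. Oh. Robust meta-learning for mixed linear regression with small batches. *NeurIPS*, 2020.

[24] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

[25] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.

[26] M. Mitzenmacher, S. Vassilvitskii. Algorithms with predictions. In *Beyond the Worst-Case Analysis of Algorithms*, 2021.

[27] A. Rakhlin, K. Sridharan. Hierarchies of relaxations for online prediction problems with evolving constraints. *COLT*, 2015.

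[28] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Proofs of main results

### A.1 Proof of Claim 3.1

Write $\Phi(G)=\|G\|_M^{2h}$. Fix $G,E$, put $\xi=\langle G,Y\rangle$ and $\zeta=\langle E,Y\rangle$, and define

$$\mu_i=\|G\|_F^{2h-2i}\|E\|_F^{2i}+\tilde{\mathbb E}[\xi^{2h-2i}\zeta^{2i}],\qquad0\le i\le h.$$

Direct differentiation shows that the second derivative $\Phi''$ at $G$ in direction $E$ lies in $[0,2h(2h-1)\mu_1]$. So $\Phi$ is convex. It is also even, homogeneous of degree $2h$, and positive away from zero. Hence $\|\cdot\|_M$ is the gauge of the symmetric convex body $\{\Phi\le1\}$, and so is a norm. Its square is smooth away from zero and homogeneous of degree two, hence continuously differentiable everywhere.

For the first inequality, let $P_1=\|g\|_2^2\|Ye_i\|_2^2$ and $P_2=\langle g,Ye_i\rangle^2$. By Lagrange's identity $P_1-P_2$ is a sum of squares, and therefore so is

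$$P_1^h-P_2^h=(P_1-P_2)\sum_{l=0}^{h-1}P_1^lP_2^{h-1-l}.$$

Thus $\Phi(ge_i^\top)\le2\|g\|_2^{2h}$. The triangle inequality extends this to general $f$.

For the second inequality, we observe that the sequence $\mu_i$ is convex. Its first summand is a nonnegative geometric sequence. Its second summand has second difference

$$\tilde{\mathbb E}\big[(\xi^{h-i+1}\zeta^{i-1}-\xi^{h-i-1}\zeta^{i+1})^2\big]\ge0.$$

If $\Phi(G)=\Phi(E)=1$, then $\mu_0=\mu_h=1$, so $\mu_1\le1$. Concavity of $s\mapsto s^{1/h}$ then gives $(\Phi^{1/h})''\le\Phi''/h\le2(2h-1)$. By homogeneity, $(\Phi^{1/h})''\le2(2h-1)\|E\|_M^2$ for every $G\ne0$ and every $E$. Integrating twice along the segment from $G$ to $G+E$ proves the inequality. ∎

### A.2 Online-to-batch conversion

We use the following consequence of Lieb's theorem [28, Corollary 3.3]. For a fixed symmetric matrix $D$ and a random symmetric matrix $Z$,

$$\mathbb E\operatorname{Tr}\exp(D+Z)\le\operatorname{Tr}\exp(D+\ln\mathbb Ee^Z).$$

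Let $Z_t=u_tu_t^\top$, let $\mathbb E_t$ denote expectation given the first $t-1$ instances, and let $\kappa=1-1/e$. Since $0\preceq Z_t\preceq I$, we have $e^{-Z_t}\preceq I-\kappa Z_t$, and so $\ln\mathbb E_te^{-Z_t}\preceq-\kappa\mathbb E_tZ_t$. It follows that $\operatorname{Tr}\exp\sum_{s\le t}(\kappa\mathbb E_sZ_s-Z_s)$ is a supermartingale starting at $(Nm)^h$. By Markov's inequality, with probability at least $1-\delta$,

$$\kappa\sum_t\mathbb E_tZ_t\preceq\sum_tZ_t+\ln\frac{(Nm)^h}\delta\,I.$$

Evaluate both sides at $u(X)$, whose squared length is at most $m^h$. Lemma 3.4 and the choice of $T$ give, for every $X$,

$$\frac1T\sum_t\mathbb E_t\langle\hat H_t,X\rangle^{2h}\le\frac2T\Big(2T+2m^h+m^h\ln\frac{(Nm)^h}\delta\Big)\le8.$$

The left side equals $\mathbb E\langle\hat H,X\rangle^{2h}$ for a fresh instance and a uniformly chosen $M_t$. The first part of Theorem 3.5 and Minkowski's inequality now give

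$$(\mathbb ER(X)^h)^{1/h}\le8\cdot67hN/\varepsilon+3\le4B.\qquad∎$$

### A.3 Running time and precision

Assume rational inputs. Each instance has $O(n^4)$ substeps. Every optimization is a convex program of size $(Nm)^{O(h)}$ over $\mathcal M$, $\mathcal P$, or $\triangle_N$, or a transportation problem. The three sets have explicit relative interior points: scaled Gaussian moments, zero, and the uniform distribution. The ellipsoid method therefore returns feasible solutions in time polynomial in the size and the number of bits of accuracy. It remains to check that polynomially many bits suffice.

The objective in (7) is $1$-smooth in Frobenius norm on a set of diameter at most $2m^h$. A $\rho$-optimal solution thus violates first-order optimality by $O(\rho+m^h\sqrt\rho)$. Lemma 3.4 has slack $1-\ln2$ per instance to absorb this.

Solve line 1 to accuracy $\alpha\rho\,d_{\min}$, where $d_{\min}$ is the least nonzero distance. The proof of Claim 3.2 then gives $a_v\le(z_v)_++\rho$. By strong concavity of $J$ and smoothness of $\Psi$, we can compute $p\in\mathcal P$ and $z$ to within $\rho$. Inequality (5) remains exact, since it needs only $p\in\mathcal P$ and $b\le c$. The other inequalities of Lemma 3.3 change by $\operatorname{poly}(N,n)\rho$ per substep, using the bound on $\|G\|_M$. For inverse-polynomial $\rho$, the total fits in the slack between $3/2$ and $2$.

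Finally, normalize $H$ by a rational number between $\|H\|_M$ and $1.001\|H\|_M$. The constant $67$ allows for this. ∎

### A.4 Proof of Theorem 5.1

Maximum directed cut is NP-hard to approximate within some constant factor [17], and its optimum is at least a quarter of the arcs. So the optimal fraction of arcs is NP-hard to approximate within some additive constant.

Given a digraph, use its vertices as contexts. An arc $(i,i')$ becomes an instance with $L/2$ queries $(i,+1)$ and $L/2$ queries $(i',-1)$. Here $A_t=5L/2$. A table has $U_t=2L$ if it cuts the arc, that is, guesses both answers correctly. Otherwise it has $U_t=5L/2$.

Round any predictor $X$ to a table by guessing $-1$ on context $i$ with probability $X_{-1,i}$, and $+1$ otherwise. Following $X$, with round trips from $0$ in the first step of a query directed to $+1$, has the same guess probabilities and costs at most $F_t(X)$. So $F_t(X)$ is at least the expected cost of the rounded table. Concavity of the minimum gives

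$$U_t(X)\ge\frac{5L}2-\frac L2\Pr[\text{the rounded table cuts arc }t].$$

Feed the learner uniformly random arcs, and round $X_t$ for a uniformly random $t$. Since $X_t$ is independent of arc $t$, the expected fraction of arcs cut is at least the optimum minus

$$5\varepsilon_0+O(1/L)+\operatorname{poly}(m,L)\,T^{-\Omega(1)}.$$

This is below the hardness gap for small $\varepsilon_0$, a large constant $L$, and polynomially large $T$. Repeating and keeping the best cut gives $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

### A.5 Proof of Theorem 5.2

Let $r\ge2h+2$ be a power of four, and put $K=r^h$ and $k=2K$. Then $\varepsilon=1/(100\sqrt K)$.

*The planting distribution.* Identify $[r]$ with the field $\mathbb F_r$, and let $\operatorname{tr}$ be its trace to $\mathbb F_2$. Let $\mathcal C$ be the law of

$$w_a=\chi\cdot(-1)^{\operatorname{tr}(\omega_1a+\omega_2a^3+\dots+\omega_ha^{2h-1})},$$

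where $\chi\in\{\pm1\}$ and $\omega\in\mathbb F_r^h$ are uniform. This is the dual of the extended BCH code, and it is $(2h+1)$-wise uniform [1]. With probability $1/K$ we have $\omega=0$, in which case $w$ is constant.

*The instances.* Take a tuple $(j_a)_{a\le r}$ and $K$ strings $y^1,\dots,y^K\in\{\pm1\}^r$. Let $Z$ be a $K\times K$ Hadamard matrix, and let $\xi_{ai}$ be independent standard Gaussians. Build an instance with $L=rK$ queries, where query $(a,l)$ has context $(j_a,l)$ and answer

$$s_{al}=\operatorname{sign}\sum_{i=1}^KZ_{li}\,y^i_a\,|\xi_{ai}|.$$

There are $m=K\ell+1$ contexts, so $T\le\ell^{h+1-\delta/2}$ for large $\ell$. Given the strings, the answers follow one of finitely many fixed distributions, which we can sample with negligible error.

Suppose the vector $(y^i_a)_{i\le K}$ is uniform for some $a$. Then $(y^i_a|\xi_{ai}|)_i$ is a standard Gaussian vector, and so is its image under $Z/\sqrt K$. Hence $(s_{al})_l$ is uniform, and the arcsine law for Gaussian signs gives

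$$\mathbb E[s_{al}Z_{li}y^i_a]=\frac2\pi\arcsin\frac1{\sqrt K}\ge\frac2{\pi\sqrt K}. \tag{8}$$

*The null case.* If all strings are independent and uniform, then so are all answers. Each guess of the learner is wrong with probability exactly $1/2$. (If the learner ever stays at $0$, count its guess as $+1$.)

*The planted case.* Now let $y^i$ be a planted sample for the secret $x^i$, generated with its own $\chi^i,\omega^i,\nu^i$. The secrets $x^1,\dots,x^K$ are independent and shared across instances. Consider the portfolio of $k$ tables that guess $\pm Z_{li}x^i_j$ on context $(j,l)$, one for each $i$ and each sign.

In one instance, condition on the secrets, the tuple, and all $\omega^i$ and $\nu^i$. For each $a$ the vector $(y^i_a)_i$ is still uniform, because of the signs $\chi^i$. So (8) applies.

With probability $1-(1-1/K)^K\ge1/2$, some $i$ has $\omega^i=0$. For the first such $i$, the table with sign $\chi^i$ guesses $Z_{li}y^i_a\nu^i_a$ on query $(a,l)$. Averaging (8) over the noise, its correlation with each answer is at least $1/(\pi\sqrt K)$. If there is no such $i$, one of any two opposite tables makes at most $L/2$ mistakes. Therefore

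$$\mathbb E\min_{i\le k}F_t(X^i)\le\frac{5L}2-\frac L{4\pi\sqrt K}.$$

Since $k^{1/h}\le2r$, the assumed guarantee bounds the learner's average expected cost by

$$\frac{5L}2+\frac L{\sqrt K}\Big(0.025-\frac1{4\pi}+0.02\Big)\le\frac{5L}2-\frac{0.03L}{\sqrt K}.$$

So its guess on a uniformly random query is wrong with probability at most $1/2-0.03/\sqrt K$.

*The distinguisher.* Given $T$ samples that are either planted or null, choose $i\in[K]$ uniformly and use their bits as the strings $y^i$. On the same tuples, generate $y^1,\dots,y^{i-1}$ as planted strings with fresh secrets, and $y^{i+1},\dots,y^K$ uniformly. Run the learner on the resulting instances, and accept if its guess on a uniformly random query is correct.

The acceptance probabilities telescope over $i$, giving advantage at least $0.03K^{-3/2}-o(1)$. As $K$ is a constant, this contradicts the hypothesis with $q=2h+1$. ∎
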